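\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\dH}{\mathcal{D}}
\newcommand{\ttau}{\widetilde{\tau}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\begin{document}

\title{A Short Proof of Duality\\ for Random Access in Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear code is recovery balanced when all of its coordinates take equally long to recover, on average, from independent uniform samples of codeword symbols. Bar-Lev, L\'opez, Matthews, and Salizzoni proved the conjecture of Gruica et al.\ that this property passes to the dual code. We give a short, self-contained proof that involves no enumeration. The expected recovery time of a coordinate equals the length $n$ times the probability that the coordinate is still unknown when it is first sampled. Reversing the order of first appearances shows that these probabilities for a code and its dual add up to one. The argument covers every linear code and every matroid, including those with loops or coloops. We also reprove, by one double count, that at most a fraction $4/n$ of the sparse paving matroids of rank $k$ on $n$ elements are recovery balanced, for $n\ge13$ and $1\le k\le n-1$.
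\end{abstract}

\section{Introduction}

In the coded coupon collector problem, a decoder receives symbols of a codeword from random positions, with repetitions, and stops as soon as it can compute the data it wants. The problem was posed in~\cite{barlev2025cover} as a model for the cost of sequencing in DNA-based storage. The wanted data may be the whole message~\cite{barlev2025cover,bertuzzo2026duality,gross2026optimal}, a set of symbols~\cite{gruica2026generalized}, or one symbol~\cite{gruica2025combinatorial,bodur2026random,wang2026random,cao2026analytic}. This paper concerns the last case, known as random access, with uniform and noiseless sampling.

Gruica et al.~\cite{gruica2025combinatorial} called a code \emph{recovery balanced} if its coordinates all have the same expected recovery time, and conjectured that the dual of such a code is again recovery balanced. Bar-Lev, L\'opez, Matthews, and Salizzoni proved the conjecture~\cite[Theorem~2]{barlev2026matroidal} by way of a coordinatewise identity for matroids. Their proof starts from a formula of~\cite{gruica2025combinatorial} that gives the expectation in terms of the number of recovery sets of each size, and which itself rests on inclusion--exclusion and an alternating binomial identity. They cancel a harmonic sum, compare the counts for the matroid and its dual, and correct for the two extreme sizes. Loops and coloops are then excluded using the average-expectation theorem of~\cite{gruica2025combinatorial}, and the dimensions $0$ and $n$ are checked separately. A footnote in~\cite{barlev2026matroidal} also reports a pseudonymous AI-generated proof for linear codes. We have not been able to consult it and make no comparison with it.

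In this paper, we prove the theorem and the matroid identity without these computations or case distinctions. We observe that the expected recovery time of coordinate $i$, divided by the length $n$, is the probability of a single event: that the coordinates sampled before $i$ do not determine it. The coordinates that first appear before $i$ and those that first appear after $i$ are identically distributed, and the former determine $i$ in the code exactly when the latter fail to determine it in the dual. Hence the two expectations add up to $n$.

The tools are classical, and our contribution is their use in this problem. The first observation is an instance of Wald's identity~\cite{wald1944}. Reversing a random order is the usual way to show that the Shapley value~\cite{shapley1953} is self-dual. The statement about complementary sets is a standard fact of matroid duality~\cite{oxley}, and is the one step we share with the earlier proof~\cite[Lemma~1]{barlev2026matroidal}. It also underlies the duality of EXIT functions on the erasure channel~\cite{ashikhmin2004} and of access structures in secret sharing~\cite{csirmaz2019}. We prove each of the three steps directly.

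We then revisit the other result of~\cite{barlev2026matroidal}: for large $n$ and $1\le k\le n-1$, at most a fraction $4/n$ of the sparse paving matroids of rank $k$ on $n$ elements are recovery balanced. Starting from the same correspondence with Johnson graphs, we obtain this bound for all $n\ge13$ by one double count.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:prob} writes the expectation as a probability, and Section~\ref{sec:main} deduces the duality theorem. Section~\ref{sec:sparse}, which is not needed for that theorem, treats sparse paving matroids.

\section{Notation and Definitions}\label{sec:def}

Let $n\ge1$ and $[n]=\{1,\ldots,n\}$. The \emph{draws} $X_1,X_2,\ldots$ form an infinite sequence of independent uniform elements of $[n]$.

\subsection{Linear Codes and Recovery Times}

Let $\code\subseteq\F_q^n$ be a linear code of any dimension $0\le k\le n$, and let $g_1,\ldots,g_n\in\F_q^k$ be the columns of a generator matrix. The codewords are the vectors $(u\cdot g_1,\ldots,u\cdot g_n)$ with $u\in\F_q^k$, and the dual code is
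\[
  \code^\perp=\{x\in\F_q^n: x_1g_1+\cdots+x_ng_n=0\}.
\]
A set $A\subseteq[n]$ \emph{recovers} $i$ in $\code$ if $g_i$ is in the span of $\{g_j:j\in A\}$. A vector lies outside a subspace exactly when some linear functional vanishes on the subspace but not on the vector. Therefore
\begin{equation}\label{eq:test}
\begin{split}
  &A\text{ does not recover }i\text{ in }\code\\
  &\quad\iff\text{some }c\in\code\text{ vanishes on }A\text{ and has }c_i\ne0.
\end{split}
\end{equation}

\begin{definition}[\cite{gruica2025combinatorial}]\label{def:rb}
The \emph{recovery time} $\ttau_i(\code)$ is the least $t\ge0$ such that $\{X_1,\ldots,X_t\}$ recovers $i$ in $\code$. We call $\code$ \emph{recovery balanced} if $\E[\ttau_i(\code)]$ does not depend on $i$.
\end{definition}

The statement to be proved is the following.

\begin{conjecture}[{\cite{gruica2025combinatorial}; proved in \cite{barlev2026matroidal}}]\label{conj:main}
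For every linear code $\code$, either both $\code$ and $\code^\perp$ are recovery balanced or neither is.
\end{conjecture}

\subsection{Matroids}

This subsection can be skipped by a reader interested only in codes. Let $M$ be a matroid on $[n]$ with rank function $r$; see~\cite{oxley}. Its dual $M^*$ has rank function
\begin{equation}\label{eq:dual-rank}
  r^*(A)=|A|+r([n]\setminus A)-r([n]).
\end{equation}
The increment $r(A\cup\{i\})-r(A)$ is $0$ or $1$, and it cannot increase as $A$ grows. We say that $A$ \emph{recovers} $i$ in $M$ if this increment is $0$. Definition~\ref{def:rb} then applies to $M$ unchanged, and Remark~\ref{rem:A} shows that it agrees with the definition of balance in~\cite{barlev2026matroidal}. The element $i$ is a \emph{loop} if $\varnothing$ recovers it, and a \emph{coloop} if $[n]\setminus\{i\}$ does not.

\section{The expectation as a probability}\label{sec:prob}

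In this section and the next, $M$ denotes either a linear code of length $n$ or a matroid on $[n]$, and $M^*$ denotes its dual. In both cases $\{i\}$ recovers $i$, and so does any superset of a set that recovers $i$.

Almost surely every index is eventually drawn. List the indices in order of first appearance. Fix $i\in[n]$, and let $S$ and $T$ be the sets of indices listed before and after $i$, respectively.

\begin{lemma}\label{lem:prob}
We have
\[
  \E[\ttau_i(M)]=n\Pr[S\text{ does not recover }i\text{ in }M].
\]
\end{lemma}

\begin{IEEEproof}
Call the $t$-th draw \emph{direct} if $X_t=i$ and the earlier draws do not recover $i$. The second condition says that $\ttau_i(M)\ge t$ and is independent of $X_t$. So the $t$-th draw is direct with probability $\frac1n\Pr[\ttau_i(M)\ge t]$. Summing over $t\ge1$, the expected number of direct draws is $\frac1n\E[\ttau_i(M)]$.

On the other hand, only the first draw of $i$ can be direct, and it is direct exactly when $S$ does not recover $i$.
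\end{IEEEproof}

\section{Reversing the order and proof of Conjecture~\ref{conj:main}}\label{sec:main}

The next lemma is standard, and we include its proof.

\begin{lemma}\label{lem:complement}
Let $[n]\setminus\{i\}$ be the disjoint union of $A$ and $B$. Then $A$ recovers $i$ in $M$ if and only if $B$ does not recover $i$ in $M^*$.
\end{lemma}

\begin{IEEEproof}
For a code $\code$, both conditions say that some $x\in\code^\perp$ vanishes on $B$ and has $x_i\ne0$: the first because such an $x$ is a linear relation expressing $g_i$ through the columns in $A$, and the second by~\eqref{eq:test} applied to $\code^\perp$.

For a matroid, \eqref{eq:dual-rank} shows that $r(A\cup\{i\})-r(A)$ and $r^*(B\cup\{i\})-r^*(B)$ add up to $1$, so exactly one of them is $0$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $M$ be any linear code of length $n$ or any matroid on $[n]$. Then, for every $i\in[n]$,
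\[
  \E[\ttau_i(M)]+\E[\ttau_i(M^*)]=n.
\]
In particular, $M$ is recovery balanced if and only if $M^*$ is, and Conjecture~\ref{conj:main} holds.
\end{theorem}

\begin{IEEEproof}
Relabeling $[n]$ does not change the law of the draws, so all $n!$ orders of first appearance are equally likely. Reversing an order exchanges $S$ and $T$, so these two sets have the same distribution. Using Lemma~\ref{lem:prob}, this symmetry, Lemma~\ref{lem:complement}, and Lemma~\ref{lem:prob} again, we get
\begin{align*}
  \E[\ttau_i(M^*)]
  &=n\Pr[S\text{ does not recover }i\text{ in }M^*]\\
  &=n\Pr[T\text{ does not recover }i\text{ in }M^*]\\
  &=n\Pr[S\text{ recovers }i\text{ in }M]\\
  &=n-\E[\ttau_i(M)].
\end{align*}
Hence one expectation is constant in $i$ exactly when the other is.
\end{IEEEproof}

This completes the proof of the duality theorem. The two remarks below relate it to earlier statements.

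\begin{remark}\label{rem:A}
For a matroid $M$, the results of~\cite{barlev2026matroidal} are phrased in terms of $A_i^M=\sum_B\binom{n-1}{|B|}^{-1}$, where $B$ runs over the nonempty subsets of $[n]\setminus\{i\}$ that recover $i$. The position of $i$ in the list is uniform, and sets of equal size are equally likely to be $S$, so
\begin{equation}\label{eq:law}
  n\Pr[S=B]=\binom{n-1}{|B|}^{-1},\qquad B\subseteq[n]\setminus\{i\}.
\end{equation}
Let $\ell_i$ and $c_i$ be the indicators that $i$ is a loop and a coloop of $M$. Lemma~\ref{lem:prob} and~\eqref{eq:law} give $A_i^M=n-\E[\ttau_i(M)]-\ell_i$. By Lemma~\ref{lem:complement}, the loops of $M^*$ are the coloops of $M$. Thus the identity in Theorem~\ref{thm:main} is equivalent to
\[
  A_i^M+A_i^{M^*}=n-\ell_i-c_i,
\]
which is~\cite[Theorem~1]{barlev2026matroidal}.

In~\cite{barlev2026matroidal}, balance of $M$ means that $A_i^M$ is constant in $i$. This agrees with our definition whenever $\ell_i$ is constant. Otherwise, take a loop $i$ and a non-loop $j$. Then $\E[\ttau_i(M)]=0$, while $\E[\ttau_j(M)]>1$ because the first draw may be $i$. Hence $A_j^M<n-1=A_i^M$, and $M$ is balanced in neither sense.
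\end{remark}

\begin{remark}\label{rem:shapley}
For a code, let $r(A)$ be the rank of the columns indexed by $A$. For codes and matroids alike, Lemma~\ref{lem:prob} reads
\begin{equation}\label{eq:shapley}
  \E[\ttau_i(M)]=n\,\E[r(S\cup\{i\})-r(S)].
\end{equation}
That is, the expected recovery time is $n$ times the Shapley value~\cite{shapley1953} of $i$ for the rank function. Summed over $i$, the increments telescope along the list to $k=r([n])$. So the formula $\sum_i\E[\ttau_i(M)]=kn$ of~\cite[Theorem~1]{gruica2025combinatorial}, which is an input to the proof in~\cite{barlev2026matroidal}, also follows from Lemma~\ref{lem:prob}.
\end{remark}

\section{Sparse paving matroids}\label{sec:sparse}

Let $1\le k\le n-1$. A matroid $M$ of rank $k$ on $[n]$ is \emph{sparse paving} if all sets of size less than $k$ are independent and all sets of size greater than $k$ have rank $k$. By~\eqref{eq:dual-rank}, this is the usual requirement that $M$ and $M^*$ be paving. If $\dH$ is the family of dependent $k$-sets of such a matroid, then
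\begin{equation}\label{eq:sp-rank}
  r(A)=\min\{|A|,k\}-\mathbf{1}[A\in\dH].
\end{equation}

The \emph{Johnson graph} $J(n,k)$ joins two $k$-subsets of $[n]$ when they share $k-1$ elements. Each of its vertices has $k(n-k)$ neighbors. We use the standard fact that $M\mapsto\dH$ is a bijection from the sparse paving matroids of rank $k$ on $[n]$ to the independent sets of $J(n,k)$~\cite[Lemma~6]{bansal2015number}. Let $d_i(\dH)$ count the members of $\dH$ that contain $i$, and call $\dH$ \emph{regular} if $d_i(\dH)$ does not depend on $i$. For $2\le k\le n-2$, the next lemma is contained in~\cite[Corollary~1]{barlev2026matroidal}.

\begin{lemma}\label{lem:regular}
A sparse paving matroid $M$ of rank $1\le k\le n-1$ on $[n]$ is recovery balanced exactly when its family $\dH$ is regular.
\end{lemma}

\begin{IEEEproof}
Substitute~\eqref{eq:sp-rank} into~\eqref{eq:shapley}. Since $\Pr[|S|<k]=k/n$, equation~\eqref{eq:law} gives
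\begin{align*}
  \E[\ttau_i(M)]
  &=k-n\Pr[S\cup\{i\}\in\dH]+n\Pr[S\in\dH]\\
  &=k-\frac{d_i(\dH)}{\binom{n-1}{k-1}}
     +\frac{|\dH|-d_i(\dH)}{\binom{n-1}{k}}.
\end{align*}
For fixed $\dH$, this is a strictly decreasing function of $d_i(\dH)$.
\end{IEEEproof}

In~\cite[Theorem~4]{barlev2026matroidal}, small and large regular families are counted separately, and the small ones are controlled through the Graham--Sloane bound~\cite{graham1980lower}. The large ones are handled by deleting a member and double counting, an argument that appears in comments in the source file of that paper. We borrow this idea and allow insertions as well as deletions, so that all sizes are treated at once.

\begin{theorem}\label{thm:sparse}
Let $1\le k\le n-1$, and let $\rho$ be the fraction of the sparse paving matroids of rank $k$ on $[n]$ that are recovery balanced. Put $\mu=2$ if $n=2k$ and $\mu=1$ otherwise. Then
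\begin{equation}\label{eq:rho}
  \rho\le\mu\,\frac{k(n-k)+1}{\binom nk}.
\end{equation}
Moreover, $\rho\le4/n$ if $n\ge13$.
\end{theorem}

\begin{IEEEproof}
Suppose that $J(n,k)$ has $I$ independent sets. By Lemma~\ref{lem:regular}, exactly $\rho I$ of them are regular. We count the pairs $(\dH,H)$ in which $\dH$ is a regular independent set and $H$ is a vertex with no neighbor in $\dH$.

For a fixed $\dH$, the admissible vertices $H$ include all members of $\dH$. Hence every vertex is admissible or adjacent to an admissible one, and there are at least $\binom nk/(k(n-k)+1)$ choices of $H$.

Each pair yields the independent set $\dH'=\dH\mathbin{\triangle}\{H\}$, obtained by inserting or deleting $H$. The function $i\mapsto d_i(\dH')$ takes one value on $H$ and a different value on its complement. So $\dH'$ determines the partition $\{H,[n]\setminus H\}$. As $|H|=k$, each $\dH'$ comes from at most $\mu$ pairs. There are thus at most $\mu I$ pairs, which proves~\eqref{eq:rho}.

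Now let $n\ge13$. If $k\in\{1,n-1\}$, then $J(n,k)$ is complete and only the empty independent set is regular, so $\rho=1/(n+1)$. If $k\in\{2,n-2\}$, then~\eqref{eq:rho} gives $\rho\le\frac{4n-6}{n(n-1)}<\frac4n$. For all other $k$, it gives
\[
  \rho\le\frac{2(n^2/4+1)}{\binom n3}
  =\frac{3n^2+12}{n(n-1)(n-2)}\le\frac4n,
\]
where the last inequality is equivalent to $n^2\ge12n+4$.
\end{IEEEproof}

The ranks $0$ and $n$ contribute only one matroid each. Hence the fraction of all sparse paving matroids on $[n]$ that are recovery balanced tends to $0$ as $n\to\infty$, which is~\cite[Corollary~2]{barlev2026matroidal}.

\end{document}
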